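# DIMINISHING RETURNS AND ASYMPTOTICALLY FREE SELECTION AMONG FINITELY MANY GAUSSIAN PRIORS IN NOISY BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best acquisition function, surrogate model and search regime for Bayesian optimization (BO) vary with the task. Existing selectors learn these choices during the run, but their guarantees concern proxy rewards or deteriorate with the information gain of the kernel. We compare a selector directly with the optimal strategy that is told the task type. The objective has a finite domain and is drawn from one of $K$ known Gaussian process priors, whose means and variances are bounded relative to the Gaussian observation noise. For fixed $K$, we prove that one strategy with $(1+o(1))T$ evaluations comes within $o(1+|V|)$ of the optimal $T$-evaluation value $V$ under each prior. The convergence is uniform over all such domains and kernels, which may change with $T$. If $V$ is polynomially large in $T$, or the information gain is polynomially smaller than $T$, no extra evaluations are needed. The proof rests on two new laws of diminishing returns for noisy Gaussian search, and on a dimension-free bound on how fast evidence between two priors can grow. Noise is essential: with exact evaluations, there are $K$ priors for which no strategy with $1.99T$ evaluations secures more than a $1/K+o(1)$ fraction of $V$ under all of them. Our results count evaluations and do not address computation.

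## 1 INTRODUCTION

A user of Bayesian optimization (BO) must choose a surrogate model, an acquisition function (AF), and a balance between local and global search. The right choices depend on the kind of task at hand, which is seldom known in advance. Portfolio methods make some of these choices online (Hoffman et al., 2011), and recent methods consult a large language model (LLM) (Ngo et al., 2026).

Our starting point is LPG-UCB (Anonymous, 2026), which was designed to make strategy selection part of the optimization run. It combines LLM scores with pseudo-feedback from a Gaussian process (GP). Its analysis assumes that the rewards of BO *rot*, meaning that they decrease over time. The resulting regret bound compares one-step rewards along the selector's own trajectory. It does not compare the solution found with what a properly configured optimizer would have found. Two questions remain.

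*Can one run do as well as the best strategy that was told the task type in advance?*

*Do the returns of BO really diminish, in a sense that can be proved and used?*

We model task types as a finite list of GP priors. In this model, a positive answer to the second question leads to a positive answer to the first. Under noise, a long run cannot learn vastly more than a short one. Consequently, either a short experiment tells two types apart, or they stay close for the whole run. In the second case, a strategy built for one type works on the other once its feedback is slightly adjusted.

Our contributions are as follows. The first three assume a finite domain, Gaussian noise, and prior means and variances that are bounded relative to the noise.

- **Selection.** If the true prior is one of a fixed number of known candidates, a selector with $o(T)$ extra evaluations matches the optimal informed value $V$ up to $o(1+|V|)$, uniformly over kernels. When $V\ge T^{\Omega(1)}$, or the information gain is at most $T^{1-\Omega(1)}$, it needs no extra evaluations (Theorem 1 and Corollary 1).
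- **Diminishing returns.** For a centered prior, the $T$-th evaluation adds at most $O(\log^2T)$ times the optimal average value per evaluation. Doubling a budget of at least two multiplies the optimal value by at most a constant (Theorem 2).
- **Growth of evidence.** Two priors that cannot be told apart reliably with $n\ge4$ adaptive evaluations have Kullback–Leibler (KL) divergence $O((T/n)^6)$ under every experiment with $T\ge n$ evaluations (Theorem 3).
- **Necessity of noise.** With exact evaluations, both laws of diminishing returns fail, and selection can lose the full factor $K$ (Theorem 4).

## 2 BACKGROUND

### 2.1 Bayesian Optimization

We maximize $f\sim\mathrm{GP}(m,k)$ on a finite set $\mathcal X$. A *strategy* with budget $T$ adaptively chooses at most $T$ points, observes $y_t=f(x_t)+\xi_t$, and recommends a point $\hat x\in\mathcal X$. It may be randomized, and its *transcript* includes its random seed. Its value and the optimal value are
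$$v(\pi)=\mathbb E f(\hat x),\qquad V(T)=\sup_\pi v(\pi).$$
The Bayesian simple regret is $\mathbb E\max f-v(\pi)$, so a difference in value is a difference in regret. The supremum includes every AF, every trust-region method, and every LLM-driven rule that knows the prior and sees $f$ only through evaluations.

Write $V^\circ(T)\ge0$ for the optimal value under the centered prior $\mathrm{GP}(0,k)$. A *design* is a sequence of points, with repeats allowed. For unit noise, the information gain is $\gamma(T)=\max_{|S|=T}\frac12\log\det(I+k(S,S))$ (Srinivas et al., 2010).

### 2.2 Adaptive BO Strategy Selection

GP-Hedge (Hoffman et al., 2011), the entropy search portfolio (Shahriari et al., 2014), LMABO (Ngo et al., 2026) and LPG-UCB choose among AFs at each step. Hoffman et al. explain why bandit guarantees give no comparison with the best strategy run alone: that strategy would have collected different data.

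The closest work studies a finite list of candidate priors. Hong et al. (2022) and Lu et al. (2023) sample a candidate from its posterior. Ziomek et al. (2025) eliminate candidates that predict poorly, on the principle that a wrong prior is either detected or harmless. They obtain cumulative regret with leading term $\tilde O(\sqrt{KT\gamma\log|\mathcal X|})$, where $\gamma$ is the largest information gain. Sandberg & Chehreghani (2025) obtain a bound with a weighted information gain, and identify gaps in the earlier analyses of posterior sampling.

We borrow both elimination and posterior sampling. The bounds above, however, do not compare with the actual performance of the optimal informed strategy. They also become trivial when $\gamma$ is of order $T$, as happens in high dimension.

### 2.3 Diminishing Returns

The value of information need not be concave in the number of measurements (Frazier & Powell, 2010). Analyses that need such a property therefore assume it, as submodularity (Wang & Powell, 2016) or as monotone rotting (Anonymous, 2026). Theorem 2 is weaker than monotonicity and concerns the optimal value, but it needs no structural assumption on the kernel.

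### 2.4 Online Transport and Other Tools

Talagrand (1996) proved his Gaussian transport inequality one coordinate at a time. Etesami et al. (2020) and Beigi et al. (2025) developed online algorithms for concentration and transport of this kind. Our pseudo-feedback and Lemma 3 apply their idea to adaptively chosen evaluations. We also use the barrier method of Batson et al. (2012), the dyadic bound for triangular truncation (Kwapień & Pełczyński, 1970), and the Hellinger martingale (Jacod & Shiryaev, 2003).

## 3 METHODOLOGY

Let $P_\theta=\mathrm{GP}(m_\theta,k_\theta)$, $\theta\in[K]$, be the task types. The selector receives a budget-$T$ strategy $\pi_\theta$ for each type, a parameter $\varepsilon\in(0,1]$, and positive weights $w_\theta$ summing to one. An LLM could supply the types and the weights. Set
$$n=\lfloor\varepsilon T/(2K)\rfloor,\qquad\eta=\varepsilon^2/K.$$
Appendix A gives pseudocode.

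### 3.1 Elimination by Short Tests

Let $P^\pi$ be the law of the transcript of $\pi$ under $P$. Define
$$\mathrm{Aff}_n(P,Q)=\inf_{\pi\text{ of budget }n}\int\sqrt{dP^\pi dQ^\pi},\qquad \mathrm{KL}_T(P\Vert Q)=\sup_{\pi\text{ of budget }T}\mathrm{KL}(P^\pi\Vert Q^\pi).$$
Call two types *far* if $\mathrm{Aff}_n<\eta$, and *close* otherwise. Since $\min(p,q)\le\sqrt{pq}$, a far pair has a test with budget $n$ whose two error probabilities sum to less than $\eta$. While a far pair survives, the selector runs its test and discards the rejected type. The final set $\mathcal A$ is nonempty, and its members are pairwise close.

### 3.2 Pilot Evaluations

For each $\theta$, the selector simulates $\pi_\theta$ on $n$ independent draws from $P_\theta$. It evaluates the real objective at the $n$ resulting recommendations. Let $H$ be the transcript of the tests and pilots. It contains at most $2Kn\le\varepsilon T$ evaluations.

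### 3.3 Type Selection

Let $p_i(H)$ be the likelihood of $H$ under type $i$, and let $P_i^H=\mathrm{GP}(m_i^H,k_i^H)$ be the corresponding posterior. Define the normalized weights and the mixture
$$w_i(H)\propto w_i\,p_i(H)\mathbf 1\{i\in\mathcal A\},\qquad\bar P^H=\sum_iw_i(H)P_i^H.$$
The selector draws $J$ from these weights and starts $\pi_J$ with an empty history.

### 3.4 Calibrated Pseudo-Feedback

When $\pi_J$ requests $x_t$, the selector evaluates it and observes $y_t$. Let $F_t$ be the predictive distribution function of this observation under $\bar P^H$, given the earlier real observations. Let $\tilde F_t$ be the predictive distribution function under $P_J^H$, given the earlier pseudo-observations. The selector reports the pseudo-observation
$$\tilde y_t=\tilde F_t^{-1}(F_t(y_t)).\tag{1}$$
After $T$ steps it returns the recommendation of $\pi_J$. If $f\sim\bar P^H$, rule (1) gives $\pi_J$ data with exactly the law it would see under $P_J^H$.

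## 4 THEORETICAL ANALYSIS

We make three assumptions.

1. **Known types:** $\mathcal X$ is finite, and $f\sim P_\theta$ for an unknown $\theta\in[K]$. The priors are known, and their kernel matrices on $\mathcal X$ are positive definite.
2. **Bounded scale:** $m_\theta(x)^2\le\kappa$ and $k_\theta(x,x)\le\kappa$ for all $\theta$ and $x$, where $\kappa\ge1$.
3. **Gaussian noise:** the $\xi_t$ are i.i.d. $\mathcal N(0,1)$ and independent of $f$.

Any known positive noise variance reduces to this case by rescaling. Throughout, $C$ denotes a constant that depends **only on $\kappa$** and may change from line to line. Put
$$G_\theta=1+V_\theta^\circ(T),\qquad\Lambda_\theta=\min\Big\{\frac{1+\gamma_\theta(T)}T,\ \frac{G_\theta^2}{\log T}\Big\}.$$
Since $|V_\theta-V^\circ_\theta|\le\sqrt\kappa$, the scale $G_\theta$ is comparable to $1+|V_\theta(T)|$.

**Theorem 1 (Price of selection).** *Suppose Assumptions 1–3 hold, $\varepsilon\in(0,1]$, and $T\ge24K/\varepsilon$.*

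*(a) There is a strategy $\pi$ with budget $(1+\varepsilon)T$ such that, for every $\theta$,*
$$V_\theta(T)-v_\theta(\pi)\le C\big[\varepsilon G_\theta+(K/\varepsilon)^{20}\Lambda_\theta\big].$$

*(b) There is a strategy $\pi$ with budget $T$ such that, for every $\theta$,*
$$V_\theta(T)-v_\theta(\pi)\le C\big[\varepsilon G_\theta\log^2T+(K/\varepsilon)^{20}\Lambda_\theta\big].$$

With near-optimal $\pi_\theta$, the selector of Section 3 satisfies the $w$-average of (a) for any weights $w$. Randomizing over the weights gives (a) for all types at once.

**Corollary 1 (Asymptotically free selection).** *Suppose Assumptions 1–3 hold and $T$ exceeds an absolute constant.*

*(a) Let $\varepsilon=(\log T)^{-1/100}$ and $K\le1/\varepsilon$. One strategy with budget $(1+\varepsilon)T$ has $v_\theta\ge V_\theta(T)-C\varepsilon G_\theta$ for every $\theta$.*

*(b) Let $0<a\le1$ and $K\le T^{a/41}$. One strategy with budget $T$ has*
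$$v_\theta\ge V_\theta(T)-CT^{-a/41}(\log T)^2\,G_\theta$$
*for every $\theta$ such that $G_\theta\ge T^a$ or $\gamma_\theta(T)\le T^{1-a}$.*

*Proof.* We have $\Lambda_\theta\le C$, because $\gamma_\theta(T)\le\frac T2\log(1+\kappa)$. Taking a geometric mean gives $\Lambda_\theta\le CG_\theta/\sqrt{\log T}$, and (a) follows from Theorem 1(a). In (b), $\Lambda_\theta\le CT^{-a}G_\theta$. Apply Theorem 1(b) with $\varepsilon=T^{-a/41}$. ∎

The content of the corollary is its uniformity. The domain and the kernels may depend on $T$, so the budget may be far too small to locate the optimum or to identify the type. The proof of Theorem 1 uses the next two results.

**Theorem 2 (Diminishing returns).** *For a single prior satisfying Assumptions 1–3:*

*(a) for every $T\ge1$,*
$$V(T)-V(T-1)\le(1+\kappa)\log_2^2(2T)\,\frac{V^\circ(T)}T;$$

*(b) for all $T\ge n\ge2$,*
$$V^\circ(T)\le C(T/n)^{5/2}\,V^\circ(n).$$

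Since $V^\circ(T)\le\sqrt{\kappa T}$, part (a) shows that the marginal value of an evaluation is $O(T^{-1/2}\log^2T)$ for every such prior.

**Theorem 3 (Growth of evidence).** *For priors $P,Q$ satisfying Assumptions 1–3 and all $T\ge n\ge4$,*
$$\mathrm{KL}_T(P\Vert Q)\le C\Big(\frac T{n\,\mathrm{Aff}_n(P,Q)}\Big)^6.$$

Theorems 2(b) and 3 contain no factor of $\log T$. Corollary 1(a) depends on this. The proofs are in Appendix B.

## 5 BENCHMARK CONSTRUCTIONS

### 5.1 A Synthetic Noise-Free Problem

**Theorem 4 (Noise is necessary).** *Fix $K\ge2$ and $\rho\ge1$, and let evaluations be exact. For all large $T$ there are centered priors satisfying Assumptions 1–2 with $\kappa=2$ such that, for every $\theta$,*
$$V_\theta(T)\ge\sqrt{2/\pi}\;T^{1/8},\qquad V_\theta(T-\lceil T^{3/4}\rceil)=O(\sqrt{\log T}),$$
*and every strategy with budget $\rho T$ satisfies*
$$\min_\theta\frac{v_\theta}{V_\theta(T)}\le\frac{\lfloor\rho\rfloor}K+o(1).$$

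The proof is in Appendix C. The last bound is tight for non-integer $\rho<K$ and centered priors. To attain it, run near-optimal strategies for $\lfloor\rho\rfloor$ randomly chosen types. Then evaluate their recommendations and one fixed point, and return the best. Without noise, trying configurations one after another is thus asymptotically optimal in the worst case.

### 5.2 A High-Dimensional RBF Problem

Take unit noise, $m=0$, $k(x,x')=e^{-\|x-x'\|^2/2}$ and $T=2D$. Let $\mathcal X\subset\mathbb R^D$ contain the points $\pm e_i$ and $\{\pm D^{-1/2}\}^D$. Evaluate every $\pm e_i$. The differences $u_i=y(e_i)-y(-e_i)$ are independent and have variance at most $4$. For unit vectors $x$, $\mathrm{Cov}(f(x),u_i)=2e^{-1}\sinh x_i$. Recommending $\mathrm{sign}(u)/\sqrt D$ therefore gives $V(T)\ge e^{-1}\sqrt{T/\pi}$.

Here $\gamma(T)=\Theta(T)$, so the bounds of Section 2.2 are trivial. Corollary 1(b) still applies. If this prior is listed with any fixed number of others satisfying our assumptions, the selector obtains a $1-T^{-\Omega(1)}$ fraction of its optimal value with the same budget.

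## 6 CONCLUSIONS

For a fixed number of known Gaussian task types with bounded scale and Gaussian noise, selection during the run is asymptotically free in the sense of Corollary 1, whatever the kernels. Without noise it can cost a factor $K$.

The results have limits. The true prior must be on the list. The tests and the near-optimal strategies may be expensive to compute. The exponents are not optimized, and the uniform rate is too slow to guide practice. We do not know whether Corollary 1(b) holds without its condition on $G_\theta$ or $\gamma_\theta$.

## A PSEUDOCODE

**Algorithm 1.** Input: $(P_\theta,\pi_\theta,w_\theta)_{\theta\in[K]}$, $T$, $\varepsilon$.

1. Set $\mathcal A=[K]$. While $\mathcal A$ contains a far pair, test that pair and remove the rejected type.
2. For each $\theta$, evaluate $f$ at $n$ independently simulated recommendations of $\pi_\theta$.
3. Draw $J$ with probabilities $w_i(H)$.
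4. For $t=1,\dots,T$, evaluate the point requested by $\pi_J$ and report the pseudo-observation (1).
5. Return the recommendation of $\pi_J$.

## B ANALYSIS

### B.1 Notation and Standard Facts

For a design $S=(x_1,\dots,x_T)$, let $L$ be the lower Cholesky factor of $I+k(S,S)$. Row $t$ of $L$, and of $L^{-1}$, depends only on $x_1,\dots,x_t$. Define the *innovations* and their coefficients by
$$z=L^{-1}(y-m_S),\qquad\ell_S(x)=L^{-1}k(S,x).$$
Then $\|\ell_S(x)\|^2\le\kappa$. We write $\|\cdot\|_{L^p}$ for norms of random variables. Shorter runs are padded to use their whole budget.

**(F1) Adaptive conditioning.** Suppose linear functionals of a Gaussian vector are revealed in turn, each chosen using the values revealed earlier. Then the conditional laws given the revealed values are those computed as if the functionals had been fixed in advance.

In particular, $z\sim\mathcal N(0,I)$ under every strategy. The posterior mean is $m+\mu^\circ_T$, where $\mu_T^\circ(x)=\langle\ell_S(x),z\rangle$. This gives $V^\circ(T)\le\sqrt{\kappa T}$. A deterministic strategy can be viewed as a rule $z\mapsto(S(z),\hat x(z))$ in which $x_t$ depends only on $z_{<t}$.

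**(F2) Sequential transport (Talagrand, 1996).** Let $\nu$ be a law on $\mathbb R^T$. Couple it with $\mathcal N(0,I)$ one coordinate at a time, using the increasing rearrangement between $\mathcal N(0,1)$ and the conditional law under $\nu$. The expected squared distance is at most $2\,\mathrm{KL}(\nu\Vert\mathcal N(0,I))$.

**(F3) Gaussian comparison.** The expectation of a convex function of a centered Gaussian vector is nondecreasing in the covariance. This follows from Jensen's inequality.

### B.2 Marginal Value: Proof of Theorem 2(a)

Fix a deterministic strategy $\pi$ with budget $T$. We imitate it while skipping one evaluation, and bound the error by the value of a second strategy.

**Skipping an evaluation.** Draw $s$ uniformly from $[T]$ and omit evaluation $s$. For a fixed design, let $W=L^{-1}$, and let $\zeta=W(y-m_S)$ be the innovations of the complete data. For $t\ge s$, let $u_{s,t}$ be column $s$ of $W$ with its entries after $t$ set to zero. Put $\rho_s(t)=\|u_{s,t}\|^2$.

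Changing $y_s$ moves $\zeta_{\le t}$ along $u_{s,t}$. The data observed by time $t\ge s$ are therefore equivalent to the projection of $\zeta_{\le t}$ orthogonal to $u_{s,t}$. The projection of $e_t$ onto the observed subspace is
$$p_t=e_t\quad(t<s),\qquad p_t=e_t-\frac{W_{ts}}{\rho_s(t)}u_{s,t}\quad(t\ge s).$$
The observed subspaces are nested, and $e_t$ is orthogonal to the one at time $t-1$. Hence the vectors $p_t$ are mutually orthogonal.

With fresh standard Gaussians $\zeta'_t$, give $\pi$ the innovations
$$z_t=\langle p_t,\zeta\rangle+\sqrt{1-\|p_t\|^2}\,\zeta'_t,$$
and let it choose the design from them. By (F1), conditionally on $s$ the vector $z$ is standard Gaussian, and
$$\mathbb E[f(x)\mid s,z]=m(x)+\Big\langle\ell_S(x),\sum_tp_tz_t\Big\rangle.$$
In particular, $z$ is independent of $s$. Averaging over $s$ gives
$$V(T-1)\ge v(\pi)-\frac1T\mathbb E\langle\ell_S(\hat x),Xz\rangle,\qquad X_{jt}=\mathbf 1\{j\le t\}\sum_{s\le t}\frac{W_{js}W_{ts}}{\rho_s(t)}.\tag{2}$$

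**The norm of $X$.** Consider a *truncation* of a $T\times T$ matrix, which keeps an initial segment of each column and zeroes the rest. It increases the operator norm by a factor of at most $\log_2(2T)$. Indeed, each segment is a disjoint union of dyadic intervals, at most one of each length. For a given length, the retained entries form blocks with disjoint rows and disjoint columns. That part therefore has norm at most the norm of the matrix.

We have $\|W\|\le1$. For $t\ge s$, the number $1/\rho_s(t)$ is nonincreasing in $t$ and is at most $L_{ss}^2\le1+\kappa$. Let $W'$ be the lower triangular matrix with entries $W_{ts}/\rho_s(t)$. Writing
$$1/\rho_s(t)=\int_0^{1+\kappa}\mathbf 1\{1/\rho_s(t)>c\}\,dc$$
expresses $W'$ as an integral of truncations of $W$. Since $X$ is a truncation of $WW'^\top$,
$$\|X\|\le b_0:=(1+\kappa)\log_2^2(2T).$$

**The error is an achievable value.** Fix $b>b_0$. Let $R$ be the lower Cholesky factor of $I-X^\top X/b^2$. Under the centered prior, a second strategy makes all $T$ evaluations and gives $\pi$ the innovations
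$$z=X^\top\zeta/b+R\zeta'.$$
This can be done online, because column $t$ of $X$ is supported on $[t]$ and depends only on $x_1,\dots,x_t$. For a fixed design, $z$ is standard Gaussian and $\mathrm{Cov}(\zeta,z)=X/b$. By (F1), the second strategy has value $\mathbb E\langle\ell_S(\hat x),Xz\rangle/b$, with the same expectation as in (2). This value is at most $V^\circ(T)$.

Substitute into (2), let $b\downarrow b_0$, and take the supremum over $\pi$. ∎

### B.3 Budget Scaling: Proof of Theorem 2(b)

The first lemma is a one-sided form of the barrier argument of Batson et al. (2012).

**Lemma 1.** *Let $A=\sum_t\phi_t\phi_t^\top$ have between $1$ and $qr$ terms, each with $\|\phi_t\|^2\le\kappa$. There is a sum $A_0$ of $r$ of these terms, with repeats allowed, such that $A\preceq3\kappa q(I+A_0)$.*

*Proof.* Put $\delta=1/(3\kappa qr)$. Start from $Y=I$. At each step we subtract $\delta A$ and add one term, keeping $Y\succ0$ and $\mathrm{tr}(AY^{-1})\le\kappa qr$.

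This invariant gives $Z:=Y-\delta A\succeq\frac23Y$. Let $\lambda_i$ be the eigenvalues of $Z^{-1}A$. Those of $Y^{-1}A$ are $\lambda_i/(1+\delta\lambda_i)$, so the subtraction raises the trace by at most $\delta\sum\lambda_i^2$. Adding $\phi_t\phi_t^\top$ lowers it by
$$\frac{\phi_t^\top Z^{-1}AZ^{-1}\phi_t}{1+\phi_t^\top Z^{-1}\phi_t}.$$
Over $t$, the numerators sum to $\sum\lambda_i^2$. The denominators sum to at most $qr+\frac32\kappa qr\le1/\delta$. Some term therefore restores the invariant. After $r$ steps, $I+A_0\succ r\delta A$. ∎

**Lemma 2.** *Let $N\ge0$ be convex and positively homogeneous on $\mathbb R^{\mathcal X}$, and let $p\in\{1,2\}$. Define $U(T)=\sup\|N(\mu^\circ_T)\|_{L^p}$ over strategies with budget $T$. Then $U(T)\le C(T/n)^{5/2}U(n)$ for $T\ge n\ge2$.*

*Proof.* After an invertible linear change of variables, $f(x)-m(x)=\langle\phi_x,g\rangle$ with $g\sim\mathcal N(0,I)$ and $\|\phi_x\|^2\le\kappa$. We subtract $m$ from all observations and regard $N$ as a function of the posterior mean of $g$. By Jensen's inequality, $U$ is nondecreasing.

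Let $r=\lfloor n/2\rfloor$ and $q=\lceil T/r\rceil\le4T/n$. Split a run of length $qr$ into $q$ windows of length $r$. We bound the increment $D$ of the posterior mean over one window.

Condition on the seed and on the history before this window. The posterior is then $\mathcal N(\bar g,B)$ with $B=(I+A)^{-1}$. Here $A=\sum_iA_i$, and $A_i$ is the sum of $\phi_{x_t}\phi_{x_t}^\top$ over the $i$-th earlier window. Take $A_0$ from Lemma 1, or $A_0=0$ for the first window. Put $B_0=(I+A_0)^{-1}$ and $b=1+3\kappa q$. Then $B_0\preceq bB$.

**Simulating the window with budget $2r$.** On a fresh objective $g$, evaluate the points that make up $A_0$, obtaining the posterior mean $\hat g_0$. The residual $h=g-\hat g_0$ has law $\mathcal N(0,B_0)$. Draw an independent $h'\sim\mathcal N(0,B-B_0/b)$ and put
$$\tilde h=h/\sqrt b+h'\sim\mathcal N(0,B).$$
When the original strategy requests $x$, observe $y=\langle\phi_x,g\rangle+\xi$ and report
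$$\langle\phi_x,\bar g+h'\rangle+\frac{y-\langle\phi_x,\hat g_0\rangle}{\sqrt b}+\sqrt{1-1/b}\;\xi',$$
where $\xi'$ is a fresh standard Gaussian. The report equals $\langle\phi_x,\bar g+\tilde h\rangle$ plus unit Gaussian noise independent of $(g,\tilde h)$. The simulated window $\mathcal W$ thus has the correct law, and $D=\mathbb E[\tilde h\mid\mathcal W]$.

Since $\mathrm{Cov}(g,\tilde h)=B_0/\sqrt b$,
$$\mathbb E[g\mid\mathcal W]=B_0(I+A)D/\sqrt b.$$
The left side is a conditional expectation of the simulator's own posterior mean. Therefore
$$\|N(B_0(I+A)D)\|_{L^p}\le\sqrt b\,U(n).\tag{3}$$

**Removing the distortion.** We use the identity
$$D=B_0(I+A)D+B_0A_0D-B_0AD.$$
By Jensen's inequality, we may bound the last two terms with $\tilde h$ in place of $D$.

The covariance of $B_0A_0\tilde h$ is $(I-B_0)B(I-B_0)\preceq I-B_0=\mathrm{Cov}(\hat g_0)$. By (F3), this term contributes at most $U(n)$.

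The covariance of $-B_0A\tilde h$ is $B_0ABAB_0\preceq\sum_iB_0A_iB_0$. The matrix $Y=B_0^{1/2}A_iB_0^{1/2}$ satisfies $Y\preceq(b-1)I$, and hence $Y\preceq bY(I+Y)^{-1}$. It follows that
$$B_0A_iB_0\preceq b\big[B_0-(I+A_0+A_i)^{-1}\big]\preceq b\big[I-(I+A_0+A_i)^{-1}\big].$$
The last bracket is the covariance of the posterior mean for a fixed design of $2r$ points. By (F3) and subadditivity of $N$, this term contributes at most $(q-1)\sqrt b\,U(n)$.

Together with (3), these bounds give $\|N(D)\|_{L^p}\le(q+1)\sqrt b\,U(n)$ for every earlier history. Summing over the $q$ windows proves the lemma. ∎

For Theorem 2(b), take $p=1$ and $N(h)=\max_xh(x)-h(x_0)$ for a fixed point $x_0$. Then $U=V^\circ$, because $\mathbb E\mu^\circ_T(x_0)=0$. ∎

### B.4 From Probability Bounds to Moment Bounds

**Lemma 3.** *Fix a prior and a budget. Let $F(S,z)$ be $\lambda$-Lipschitz in $z$ for each design $S$. Suppose that every strategy has $\Pr(F\le v)\ge q>0$. Then every strategy has $\|(F-v)_+\|_{L^2}\le\lambda\sqrt{2/q}$.*

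*Proof.* It suffices to treat a deterministic strategy. Fix $u>0$ with $p=\Pr(F\ge v+u)>0$. Let $\nu$ be $\mathcal N(0,I)$ conditioned on $F(S(z),z)\ge v+u$. Its divergence from $\mathcal N(0,I)$ is $\log(1/p)$.

A second strategy transports its true innovations $z$ to $\tilde z\sim\nu$ as in (F2), and evaluates the design $S(\tilde z)$. For this strategy, $F(S(\tilde z),z)\ge v+u-\lambda\|z-\tilde z\|$. The hypothesis and Markov's inequality give $q\le2\lambda^2\log(1/p)/u^2$. Thus $p\le e^{-qu^2/(2\lambda^2)}$, and integrating this tail proves the claim. ∎

Apply the lemma with budget $2T$ to $F=\max_x|\langle\ell_S(x),z\rangle|$, which is $\sqrt\kappa$-Lipschitz. We have $F\le|\mu^\circ(x_0)|+\max\mu^\circ-\min\mu^\circ$. By the symmetry of the centered prior, $\mathbb EF\le\sqrt\kappa+2V^\circ(2T)$. Markov's inequality then gives the hypothesis with $q=1/2$ and $v$ equal to twice this bound. The prior mean and the posterior variance are bounded, so Theorem 2(b) yields
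$$\|f(\hat x)\|_{L^2(P_\theta)}\le CG_\theta\quad\text{for every strategy with budget }2T.\tag{4}$$

### B.5 Growth of Evidence: Proof of Theorem 3

In this subsection, let $\eta=\mathrm{Aff}_n(P,Q)$, $\beta=4\eta^{-4}$ and $r=\lfloor n/2\rfloor$. Put $\Delta=k_Q-k_P$ and $d=m_Q-m_P$. For a function $h$ on $\mathcal X$, define the seminorms
$$\|h\|_S^2=h_S^\top(I+k_Q(S,S))^{-1}h_S,\qquad\|h\|_{(r)}=\max_{|S|=r}\|h\|_S.$$
The first cannot decrease when points are added to $S$.

Let $L$ and $z$ be the Cholesky factor and the innovations under $P$. Set
$$M=L^{-1}\Delta(S,S)L^{-\top},\qquad e=L^{-1}d_S,\qquad I+M=RR^\top,$$
where $R$ is the lower Cholesky factor. For a fixed design, $z\sim\mathcal N(e,I+M)$ under $Q$. Define $\alpha(S,z)=\sum_t(L^{-\top}z)_t\mathbf 1_{x_t}\in\mathbb R^{\mathcal X}$. Then $\mu^\circ=k_P\alpha$ under $P$, and
$$\|\Delta\alpha\|_S=\|R^{-1}Mz\|,\qquad\|d+\Delta\alpha\|_S=\|R^{-1}(e+Mz)\|.$$
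All expectations below are under $P$.

**Step 1: the divergence is bounded by a functional of the posterior mean.** For any strategy, expanding the Gaussian densities gives
$$\log\frac{dP^\pi}{dQ^\pi}=\tfrac12\|R^{-1}(e+Mz)\|^2-e^\top z-\tfrac12(z^\top Mz-\mathrm{tr}M)+\tfrac12\big(\log\det(I+M)-\mathrm{tr}M\big).$$
The entries $e_t$ and $M_{ts}$, $s\le t$, are known before $z_t$ is revealed. The two middle terms therefore have mean zero. The last term is nonpositive. Hence
$$\mathrm{KL}(P^\pi\Vert Q^\pi)\le\tfrac12\mathbb E\|d+\Delta\alpha\|_S^2.\tag{5}$$

We also claim that, for $|S|=T$,
$$\|h\|_S^2\le(2+\kappa)(T/r)\|h\|_{(r)}^2.\tag{6}$$
Let $\Sigma=I+k_Q(S,S)$, $u=\Sigma^{-1}h_S$ and $\lambda=r/T$. Obtain $u'$ from $u$ by keeping $r$ uniformly chosen coordinates and zeroing the others. Then $\mathbb E\langle u',h_S\rangle=\lambda\|h\|_S^2$. Since $\|u\|^2\le u^\top\Sigma u=\|h\|_S^2$,
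$$\mathbb E\,u'^\top\Sigma u'\le\lambda u^\top\Sigma u+\lambda(1+\kappa)\|u\|^2\le\lambda(2+\kappa)\|h\|_S^2.$$
Taking expectations in $\langle u',h_S\rangle\le\|h\|_{(r)}(u'^\top\Sigma u')^{1/2}$ proves (6).

**Step 2: fixed designs with at most $n$ points.** Let $\rho_i$ be the eigenvalues of $I+M$. The affinity of the two Gaussian laws is
$$\prod_i\Big(1+\frac{(\rho_i-1)^2}{4\rho_i}\Big)^{-1/4}\exp\big(-\tfrac14e^\top(2I+M)^{-1}e\big)\ge\eta.$$
It follows that $\sum_i(\rho_i+\rho_i^{-1}-2)\le\beta-4$. In particular $1+\rho_i^{-1}\le\beta$, so $2I+M\preceq\beta(I+M)$. We obtain
$$\|R^{-1}M\|^2\le\beta,\qquad\|d\|_S^2=\|R^{-1}e\|^2\le4\beta\log(1/\eta).\tag{7}$$

The inequality $R_{tt}-1\ge\log R_{tt}$ gives $\|R-I\|_F^2\le\sum_i(\rho_i-1-\log\rho_i)$. The same argument applies to $R^{-1}$, with $\rho_i^{-1}$ in place of $\rho_i$. Adding the two bounds gives
$$\|R-I\|_F^2+\|R^{-1}-I\|_F^2\le\beta.\tag{8}$$

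**Step 3: adaptive strategies with budget $r$.** Let $F(S,z)=\|\Delta\alpha(S,z)\|_{(r)}$. We show that $\|F\|_{L^2}\le C\eta^{-3}$ for every such strategy.

Extend the strategy by evaluating $r$ further points that attain the maximum in $F$. From now on, $M,R,e,z$ refer to this run of length $2r\le n$. Let $z^\circ$ be $z$ with its last $r$ entries set to zero. Since $L^{-\top}$ is upper triangular, $z^\circ$ produces the vector $\alpha$ of the first $r$ steps. Hence
$$F\le\|R^{-1}Mz^\circ\|.$$
This inequality holds for every first-stage design and innovation vector. As $F$ is a seminorm in the innovations, (7) shows that it is $\sqrt\beta$-Lipschitz.

Under $Q$, the conditional law of $z_t$ is $\mathcal N(b_t,c_t^2)$, where $c_t=R_{tt}$ and $(z_t-b_t)/c_t=(R^{-1}(z-e))_t$. Since $R^{-1}M=R^\top-R^{-1}$,
$$R^{-1}Mz^\circ=(R^\top-I)z^\circ-(I-R^{-1})(z-z^\circ)+\big((1-c_t^{-1})z_t\big)_t+(b_t/c_t)_t-R^{-1}e.\tag{9}$$
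Each of the first three terms is a sum of the $z_t$ times vectors known before $z_t$ is revealed. For the second term, this uses the fact that the whole design is known at time $r$. By (8), each has second moment at most $\beta$. Their norms therefore sum to at most $9\sqrt\beta/\eta$, except with probability $\eta^2/9$. The fifth term is bounded by (7).

For the fourth term, let $a_t$ be the affinity between $\mathcal N(0,1)$ and $\mathcal N(b_t,c_t^2)$. Then
$$a_t\le\exp\big(-b_t^2/(4+4c_t^2)\big).$$
Put $Z=\sqrt{dQ^\pi/dP^\pi}$. By iterated conditioning, $Z/\prod_ta_t$ has mean one. Also $\mathbb EZ^2=1$. Splitting the expectation and using Cauchy–Schwarz,
$$\eta\le\mathbb EZ\le\eta/2+\Pr\Big(\prod_ta_t>\eta/2\Big)^{1/2}.$$
The event on the right thus has probability at least $\eta^2/4$. Since $c_t^2\ge\min_i\rho_i$, we have $1+c_t^{-2}\le\beta$. On that event, therefore, $\sum_tb_t^2/c_t^2\le4\beta\log(2/\eta)$.

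By (9), every strategy with budget $r$ satisfies $\Pr(F\le C\eta^{-3})\ge\eta^2/8$. Lemma 3 now gives
$$\|F\|_{L^2}\le C\eta^{-3}+4\sqrt\beta/\eta\le C\eta^{-3}.$$

**Step 4: budget $T$.** Apply Lemma 2 with $p=2$ and $N(h)=\|\Delta k_P^{-1}h\|_{(r)}$, between budgets $r$ and $T$. Every strategy with budget $T$ satisfies
$$\mathbb E\|\Delta\alpha\|_{(r)}^2\le C(T/r)^5\eta^{-6}.$$
By (7), $\|d\|_{(r)}^2\le C\eta^{-6}$. Combining these bounds with (5) and (6) proves Theorem 3. ∎

### B.6 Effect of the Pilot

**Lemma 4.** *Fix a type and let $4\le n\le T$. Let $X_1,\dots,X_{n+1}$ be i.i.d. points of $\mathcal X$. Let $s^2$ be the expectation of the GP posterior variance at $X_{n+1}$ for the design $(X_1,\dots,X_n)$. Then $s^2+1/T\le C(T/n)\Lambda_\theta$.*

*Proof.* Assume $s>0$. Adding observations reduces the posterior variance. Hence the variance $\sigma_i^2$ at $X_i$ for the design $X_{<i}$ has expectation at least $s^2$. Fix a realization with $\sum_{i\le n}\sigma_i^2\ge ns^2$.

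We have $\sigma_i^2\le C\log(1+\sigma_i^2)$ and $\frac12\sum_i\log(1+\sigma_i^2)\le\gamma_\theta(T)$. Thus $s^2\le C\gamma_\theta(T)/n$.

For the second bound, note that at least $ns^2/(2\kappa)$ indices have $\sigma_i^2\ge s^2/2$. Measure distance by the prior standard deviation of $f(x)-f(x')$. Suppose such an index has $j\ge1$ earlier points within distance $s/2$. Predicting by the average of their observations gives $\sigma_i^2\le s^2/4+1/j$, so $j\le4/s^2$. Among these indices, repeatedly keep the last remaining one and discard its neighbors. This leaves an $s/2$-separated set of size at least
$$\frac{ns^2/(2\kappa)}{1+4/s^2}\ge\frac{ns^4}{10\kappa^2}.$$

If this number is below $\sqrt n$, then $s^2\le Cn^{-1/4}\le C/\log n$. Otherwise take $q=\lceil\sqrt n\rceil$ separated points. Sudakov's inequality (Ledoux & Talagrand, 1991) states that the expected maximum of the centered process over them is at least $cs\sqrt{\log q}$, for an absolute $c>0$. Evaluate each point $\lfloor T/q\rfloor$ times and recommend the best average. The loss against the maximum is at most the expected largest noise average, which is $O(1)$. Thus $V^\circ_\theta(T)\ge cs\sqrt{\log q}-C$.

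In both cases $s^2\le CG_\theta^2/\log n$. Finally, $\log T\le C(T/n)\log n$ and $1/T\le\Lambda_\theta$. ∎

### B.7 Selection Bound: Proof of Theorem 1

For part (a) we use only $T\ge8K/\varepsilon$. This gives $n\ge4$ and $T/n\le4K/\varepsilon$. Choose each $\pi_\theta$ within $\varepsilon$ of optimal, draw $\theta\sim w$, and run Algorithm 1. Let $\hat x$ be its output.

For comparison, let $\hat x^*$ be the output of $\pi_\theta$ on the same $f$, with fresh noise and a fresh seed. Let $E=\{\theta\in\mathcal A\}$.

**Elimination errors.** Assign independent noise and seeds to all possible tests in advance. At most $K-1$ of them involve $\theta$, and each errs under $P_\theta$ with probability below $\eta$. Thus $P_\theta(E^c)\le K\eta=\varepsilon^2$. By (4) and Cauchy–Schwarz,
$$\mathbb E_\theta\big[\mathbf 1_{E^c}(f(\hat x^*)-f(\hat x))\big]\le C\varepsilon G_\theta.\tag{10}$$

**Law of the pseudo-observations.** For the analysis only, extend the main run by $T$ evaluations at $\hat x$, still applying (1). Extend the comparison run by $T$ evaluations at $\hat x^*$.

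Given $H$, $J$ and $E$, the objective has law $\bar P^H$. The variables $F_t(y_t)$ are then i.i.d. uniform. So the pseudo-transcript has the law of the extended run of $\pi_J$ under $P_J^H$. Moreover, given $H$ and $E$, the indices $J$ and $\theta$ have the same law. Consequently, given $E$,
$$(H,J,\text{pseudo-transcript})\overset d=(H,\theta,\text{comparison transcript}).\tag{11}$$

Let $S$ be the extended design, and let $L$ be the Cholesky factor of $I+k_J^H(S,S)$. Write
$$y=m_J^H(S)+Lz,\qquad\tilde y=m_J^H(S)+L\tilde z.$$
Let $u$ be the vector that averages the last $T$ coordinates. Then $\|L^\top u\|^2=k_J^H(\hat x,\hat x)+1/T$. By (11),
$$\mathbb E\big[\mathbf 1_E(f(\hat x^*)-f(\hat x))\big]=\mathbb E\big[\mathbf 1_E\langle u,\tilde y-y\rangle\big]=\mathbb E\big[\mathbf 1_E\langle L^\top u,\tilde z-z\rangle\big].\tag{12}$$
We bound the two vectors in turn.

**Residual variance.** Under $P_\theta$, the pilot points of type $\theta$ are independent copies of $\hat x^*$. The other evaluations in $H$ only reduce the posterior variance. By (11) and Lemma 4,
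$$\mathbb E\big[\mathbf 1_E\|L^\top u\|^2\big]\le\mathbb E\,k_\theta^H(\hat x^*,\hat x^*)+\frac1T\le C\frac K\varepsilon\sum_\theta w_\theta\Lambda_\theta.\tag{13}$$

**Transport cost.** Given $H$ and $J=j$, the extended main run is a strategy acting on real observations. Let $D_{ij}(H)$ be the divergence of its transcript under $P_i^H$ from its transcript under $P_j^H$.

Given $H$, $J$, $E$ and the seed, rule (1) is the coupling of (F2) between $z$ and the standard Gaussian vector $\tilde z$. By (F2) and convexity of the divergence,
$$\mathbb E\big[\|z-\tilde z\|^2\mid H,J=j,E\big]\le2\sum_iw_i(H)D_{ij}(H).$$
We have $\Pr(E\mid H)\,w_i(H)=\Pr(\theta=i,E\mid H)$ and $w_j(H)\le\mathbf 1\{j\in\mathcal A\}$. Since the surviving types are pairwise close,
$$\mathbb E\big[\mathbf 1_E\|z-\tilde z\|^2\big]\le2\sum_iw_i\sum_{j\text{ close to }i}\mathbb E_iD_{ij}(H).$$
For fixed $j$, the tests, the pilots and the extended run together form a strategy with budget $3T$. The chain rule gives $\mathbb E_iD_{ij}(H)\le\mathrm{KL}_{3T}(P_i\Vert P_j)$. Theorem 3 then yields
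$$\mathbb E\big[\mathbf 1_E\|z-\tilde z\|^2\big]\le CK\Big(\frac T{n\eta}\Big)^6\le CK^{13}\varepsilon^{-18}.\tag{14}$$

**Part (a).** Apply Cauchy–Schwarz to (12), using (13), (14) and $\sqrt x\le\varepsilon+x/\varepsilon$. Adding (10) gives
$$\sum_\theta w_\theta\big(V_\theta(T)-v_\theta(\text{Algorithm 1})\big)\le C\sum_\theta w_\theta\big[\varepsilon G_\theta+(K/\varepsilon)^{20}\Lambda_\theta\big].$$
This holds for all positive weights, with the same $C$. The vectors $(v_\theta(\pi))_\theta$ achievable with budget $(1+\varepsilon)T$ form a bounded set, which is convex by randomization. By continuity in $w$ and the minimax theorem on the simplex, one strategy satisfies the bound for every $\theta$, up to an additional $\varepsilon$. This proves (a).

**Part (b).** Apply (a) with $T'=\lfloor T/(1+\varepsilon)\rfloor\ge T/3$. The resulting strategy has budget $T$. Replacing $T$ by $T'$ does not increase $G_\theta$, and increases $\Lambda_\theta$ by at most a constant factor. Since $T-T'\le2\varepsilon T$, summing Theorem 2(a) gives
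$$V_\theta(T)-V_\theta(T')\le C\varepsilon G_\theta\log^2T.$$
This proves (b). ∎

## C THE NOISE-FREE LOWER BOUND

We prove Theorem 4 with a Gaussian version of ramp secret sharing (Blakley & Meadows, 1984).

**Construction.** Put $d=\lceil T^{3/4}\rceil$ and $a=T^{-1/4}$. The domain consists of the *payoff points* $\{\pm d^{-1/2}\}^d$ and of $K$ *blocks* with $T$ points each. At a payoff point,
$$f(x)=a\langle x,g\rangle+\omega_x,$$
where $g\sim\mathcal N(0,I_d)$ and the $\omega_x$ are standard Gaussians.

Choose an orthogonal $T\times T$ matrix $O$ such that any $T-d$ rows of its last $T-d$ columns are linearly independent. Orthonormalizing the columns of a $T\times(T-d)$ Vandermonde matrix with distinct nodes produces such columns. The values in block $i$ form the vector $O(\delta g_i,u_i)$. Here $g_i\sim\mathcal N(0,I_d)$, $u_i\sim\mathcal N(0,I_{T-d})$, and $\delta\in(0,1]$ is chosen below.

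Under $P_\theta$ we set $g_\theta=g$, and all other variables are independent. Under an auxiliary prior $P_0$, all variables are independent. The kernels are positive definite, and all variances are at most $2$.

**The informed value.** Evaluating all of block $\theta$ reveals $g$. Recommending $\mathrm{sign}(g)/\sqrt d$ gives
$$V_\theta(T)\ge v_*:=a\sqrt{2d/\pi}\ge\sqrt{2/\pi}\;T^{1/8}.$$

**Unopened blocks reveal almost nothing.** Say that a strategy *opens* a block when it evaluates more than $T-d$ distinct points in it. With budget $\rho T$ and $T$ large, it opens at most $\lfloor\rho\rfloor$ blocks.

Stop the transcript just before the observation that would open block $\theta$. Couple $P_\theta$ and $P_0$ so that they differ only in whether this block uses $g$ or an independent copy $g'$. Condition on everything except $u_\theta$. The two laws of the block then have the same covariance, and their means differ by $\delta O(g-g',0)$.

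Every set of at most $T-d$ coordinates of the block has nonsingular covariance, and there are finitely many such sets. By the chain rule, the stopped transcripts have divergence at most $c_T\delta^2\|g-g'\|^2$, where $c_T$ does not depend on the strategy. By Pinsker's inequality, the joint laws of $g$ and the stopped transcript under $P_\theta$ and $P_0$ become arbitrarily close as $\delta\to0$, uniformly over strategies. Choose $\delta$ so that their total variation distance is at most $T^{-2}$.

**The value of an arbitrary strategy.** We bound four contributions to $v_\theta$.

1. Recommendations inside blocks contribute at most $\sqrt{2\log(2KT)}$.
2. The variables $\omega_x$ at successively visited new payoff points, counting $\hat x$, are i.i.d. standard Gaussians. So $\omega_{\hat x}$ contributes at most $\sqrt{2\log(2\rho T+2)}$.
3. When block $\theta$ is opened, use $\langle\hat x,g\rangle\le\|g\|_1/\sqrt d$. This variable has mean $\sqrt{2d/\pi}$ and variance at most one. The term $a\langle\hat x,g\rangle$ therefore contributes at most $v_*P_\theta(\text{open }\theta)+1$.
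4. When block $\theta$ is not opened, the contribution of $a\langle\hat x,g\rangle$ differs by $o(1)$ from its value under $P_0$. Under $P_0$, the only information about $g$ consists of at most $\rho T$ measurements $a\langle x,g\rangle$ with independent unit noise. The posterior mean of $g$ has second moment at most $\rho Ta^2$. The contribution is thus at most $a^2\sqrt{\rho T}+o(1)=\sqrt\rho+o(1)$.

Combining these bounds,
$$v_\theta\le v_*\,P_0(\text{open }\theta)+O(\sqrt{\log T}).$$
The probabilities on the right sum over $\theta$ to at most $\lfloor\rho\rfloor$, so one of them is at most $\lfloor\rho\rfloor/K$. Dividing by $V_\theta(T)\ge v_*$ proves the bound on the ratio. With budget $T-d$ no block can be opened, so $V_\theta(T-d)=O(\sqrt{\log T})$. ∎
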